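# HOW MANY TIME SCALES DOES A USER EMBEDDING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-time-scale (2TS) recommender updates a user's embedding with one of two recurrent cells, chosen by comparing the number of interactions with a threshold. The state of a cell is the embedding itself, so the threshold is the only clock the model is given. We ask what $K$ such cells can achieve if they may be arbitrary maps that are $L$-Lipschitz in the state. We determine the minimax regret over $N$ interactions up to constants, in every fixed dimension $d\ge2$. It is of order $N$ for $L<1$, of order $K(N^{1/(K+1)}-1)$ for $L=1$, and of order $N^{2/(3^{K+1}-3)}+\log N$ for every $L>1$. Thus no non-expansive cell beats gradient descent, while arbitrarily little expansion lowers the regret of two cells from $N^{1/3}$ to $N^{1/12}$. It also lowers the number of cells needed for logarithmic regret from $\Theta(\log N)$ to $(1+o(1))\log_3\log N$.

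## 1 INTRODUCTION

Consider a user whose preferences do not change. Her first click should move her embedding a long way, and her thousandth should hardly move it. Gradient descent arranges this by counting the clicks and shrinking its step. A recurrent cell whose state is the embedding has no counter, and applies the same map to both clicks.

The paper *Learning Two-Time-Scale Representations for Large Scale Recommendations*, cited below as [2TS], responds with two cells, one for inactive users and one for active users. Its theory treats cells that take gradient steps of constant size, and bounds their cumulative regret by $O(\sqrt N)$. Its implementation replaces these steps with learned RNN cells, and initializes active users from an embedding fitted offline. We ask how much each of these three ingredients can be worth: another time scale, a more general cell, and an offline fit.

**The answer.** It depends only on whether the Lipschitz constant $L$ of the cells is below, at or above one. Table 1 gives the optimal regret in the two nontrivial cases.

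Table 1: Order of the minimax regret for a fixed number $K$ of cells.

| cells | $K=1$ | $K=2$ | $K=3$ | general $K$ |
|---|---|---|---|---|
| $L=1$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/(K+1)}$ |
| $L=1$, with offline refits | $N^{1/2}$ | $N^{1/4}$ | $N^{1/6}$ | $N^{1/(2K)}$ |
| any $L>1$, with or without refits | $N^{1/3}$ | $N^{1/12}$ | $N^{1/39}$ | $N^{2/(3^{K+1}-3)}$ |

The contributions are as follows:

- We prove lower bounds that hold for all Lipschitz cells, whatever their architecture. For $L=1$ they match gradient descent with $K$ step sizes (Section 2).
- For every $L>1$ we construct cells that attain the lower bound. They keep a counter and a learning algorithm in the low-order digits of the embedding, without a spare coordinate (Section 3).

## 2 THEORETICAL RESULTS: HOW MANY TIME SCALES?

### 2.1 SETTING: LEARNING WITHOUT A COUNTER

**Individual Task.** We use the task of [2TS]. A user is a distribution $\mu$ over interactions $z=(\boldsymbol x,y)$, where $\boldsymbol x\in\mathbb R^d$, $|\boldsymbol x|\le B_x$ and $y\in\{0,1\}$. Here $|\cdot|$ is the Euclidean norm. Embeddings lie in $\Phi=\{|\phi|\le B_\phi\}$, and

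$$\ell(\phi,z)=-y\boldsymbol x^\top\phi+\log(1+e^{\boldsymbol x^\top\phi})+\tfrac\lambda2|\phi|^2,\qquad \mathcal R_\mu(\phi)=\mathbb E_{z\sim\mu}\ell(\phi,z).$$

The loss is $\lambda$-strongly convex and $H$-smooth, with $H=\lambda+B_x^2/4$. The unconstrained minimizer $\phi_\mu^*$ lies in $\Phi_0=\{|\phi|\le B_x/\lambda\}$. We assume $B_\phi>B_x/\lambda$, so that the constraint is inactive and

$$\tfrac\lambda2|\phi-\phi_\mu^*|^2\le\mathcal R_\mu(\phi)-\mathcal R_\mu(\phi_\mu^*)\le\tfrac H2|\phi-\phi_\mu^*|^2.\tag{1}$$

**Models with $K$ Time Scales.** A *cell* is a measurable map $F(\phi,z)\in\Phi$ that is $L$-Lipschitz in $\phi\in\Phi$ for each $z$. A *model* consists of cells $F_1,\dots,F_K$ and integer thresholds $0=t_0\le t_1\le\dots\le t_K=N$. On independent interactions $z_t\sim\mu$ it computes

$$\phi^0=0,\qquad\phi^t=F_k(\phi^{t-1},z_t)\quad\text{for }t_{k-1}<t\le t_k.$$

These $n_k=t_k-t_{k-1}$ steps form *phase* $k$. The origin plays the role of the common initialization. Whereas [2TS] assigns a user to a cell once, from her training history, we follow her from the start and move her on at each threshold.

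In a model *with refits*, the embedding at each threshold $0<t_k<N$ may be replaced by any measurable $\Phi$-valued function of $z_1,\dots,z_{t_k}$. This represents the transductive initialization of active users.

**Design Problem.** Cells and thresholds may depend on $N$. We study the minimax regret

$$V_L(N,K)=\inf_{\text{models}}\ \sup_\mu\ \sum_{t=0}^N\mathbb E\big[\mathcal R_\mu(\phi^t)-\mathcal R_\mu(\phi_\mu^*)\big],$$

and its analogue $V_L^{\rm refit}(N,K)$. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on $d,\lambda,B_x,B_\phi,L$ unless stated otherwise.

### 2.2 ANALYSIS AND ITS IMPLICATIONS

Here is the intuition. A cell that is used for $n$ steps with regret $R$ must nearly fix every possible true embedding, so its steps have size $s\lesssim\sqrt{R/n}$. If it takes over after $t$ interactions, it inherits an error $\epsilon\gtrsim t^{-1/2}$. Removing this error at speed $s$ costs $\epsilon^3/s$. Hence $n\lesssim(Rt)^3$.

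To attain this bound, a cell must travel at full speed and then stop within $O(s)$ of the truth. A non-expansive cell cannot do both: we show that steps of size $s$ leave it with an error of order at least $\sqrt s$.

**Theorem 2.1.** *Let $d\ge2$ and $\nu_K=2/(3^{K+1}-3)$. Uniformly over $N\ge2$ and $K\ge1$,*

$$V_L(N,K)\asymp\begin{cases}N,&L<1,\\ K\,(N^{1/(K+1)}-1),&L=1,\\ N^{\nu_K}+\log N,&L>1.\end{cases}$$

**Theorem 2.2.** *Let $d\ge2$. With constants that may also depend on $K$,*

$$V_1^{\rm refit}(N,K)\asymp N^{1/(2K)},\qquad V_L^{\rm refit}(N,K)\asymp N^{\nu_K}\quad\text{for }L>1.$$

The upper bound for $L>1$ is proved in Section 3 and Appendix B. Everything else is proved in Appendix A.

**Implication 1: A learned cell must expand somewhere to beat gradient descent.** Both rates for $L=1$ are attained by projected gradient steps. Among non-expansive cells, the restriction to such steps in the theory of [2TS] therefore costs only a constant factor in worst-case regret.

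**Implication 2: Expansion saves exponentially many time scales.** The optimal regret of an unrestricted learner is $\Theta(\log N)$. For a sufficiently large constant $C$, the least $K$ with $V_L(N,K)\le C\log N$ is $\Theta(\log N)$ when $L=1$. For every $L>1$ it is

$$\log_3\log N-\log_3\log\log N+O(1).$$

**Implication 3: Expansion makes the offline fit unnecessary.** Refits improve the exponent for $L=1$ and $K\ge2$, but not for $L>1$.

## 3 METHODOLOGY FOR THE OPTIMAL CELLS

Fix $L>1$ and a constant $\eta\le1/100$ that is sufficiently small in terms of $L$. We first build a map $f$ that ignores the data, and whose orbits can be steered anywhere by tiny changes of the starting point. We then insert a learner that makes these changes. We write $B(x,r)$ for the ball of center $x$ and radius $r$.

### 3.1 A STEERABLE MAP

**Bricks.** Tile $\mathbb R^d$ by the bricks

$$P(j,v)=[j,j+1]\times(v+[-1,1]^{d-1}),$$

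where $j\in\mathbb Z$ and every coordinate of $v\in\mathbb Z^{d-1}$ has the parity of $j$. Their boundaries are the *walls*. Each brick has a *gate* $o$, the center of one face, with inward normal $\mathbf n$:

- If $v_1\equiv0,1\pmod 4$, then $o=(j,v)$ and $\mathbf n=\mathbf e_1$.
- Otherwise $o=(j+1,v)$ and $\mathbf n=-\mathbf e_1$.

The gates are distinct integer points. Each gate is a corner of the $2^{d-1}$ bricks behind it, which we call its *feeders*.

**Expansion.** On a brick $P$ with gate $o$, put

$$E(x)=x+\eta\operatorname{dist}(x,\partial P)\frac{x-o}{|x-o|},\qquad E(o)=o.$$

The map $E-\mathrm{id}$ vanishes on the walls and is $2\eta$-Lipschitz. So $E$ is a homeomorphism that preserves each open brick.

**Crossing a gate.** On $B(o,1/8)$, put

$$\chi(x)=\eta(\tfrac18-|x-o|)_+,\qquad\Pi(x)=x+\min\{\chi(x),\langle o-x,\mathbf n\rangle_+\}\,\mathbf n.$$

Let $\Pi$ be the identity outside these balls. Write $o^-=o-\frac\eta{32}\mathbf n$. On the open ball $U_o=B(o^-,\eta/64)$, the map $\Pi$ is the orthogonal projection onto the face containing $o$.

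Every feeder $P'$ touches $o^-$. Choose a closed ball $B(a_{o,P'},2\rho)$ inside the interior of $P'$ and inside $B(o^-,\eta^2/512)$, with the same constant $\rho>0$ everywhere. We call the closed ball $B(a_{o,P'},\rho)$ a *port*. Define

$$\widetilde\Pi(a_{o,P'}+w)=o+w\quad(|w|\le\rho),\qquad\widetilde\Pi=\Pi\ \text{ outside }\textstyle\bigcup_oU_o.$$

Let $f=\widetilde\Pi\circ E$, wherever this is defined.

**Rooms.** Given $0<\delta\le\rho/2$, put $\kappa=\delta/4$. The *room* of $o$ is the half-ball $\{o+w:|w|<\kappa,\ \langle w,\mathbf n\rangle<0\}$. Let $W$ be the domain of $f$ with all rooms removed.

**Lemma 3.1.** *Let $o$ be a gate and $0<\zeta<1$. Let $y\in\mathbb R^d$ and an integer $m$ satisfy one of the following:*

*(a) $y$ is within $\rho$ of a gate, and $m\ge C(1+|y-o|+\log\frac1\zeta)$;*

*(b) $y$ is at least $\delta$ from the walls, and $m\ge C(\frac1\delta+|y-o|+\log\frac1\zeta)$.*

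*Then some $x\in B(o,\zeta)$ has $f^m(x)=y$, and the points $x,f(x),\dots,f^{m-1}(x)$ lie in $W$ and within $C$ of the segment $[o,y]$.*

### 3.2 A MEMORY BEHIND EACH GATE

Fix an integer $J\ge1$, and put $h=\eta/J$ and $\zeta=\kappa h^3/2$. Write

$$[o,j,i,u]=o+\kappa(-hj\,\mathbf n+h^2i\,\mathbf n+h^3u).$$

This point is a *codeword* if the counter $j$ and the label $i$ lie in $\{1,\dots,J\}$, and the register $u\in\mathbb Z^d$ has $|u|\le J$. Codewords lie in the rooms.

**Lemma 3.2.** *Choose any increments $\alpha(i)\in\mathbb Z^d$ with $|\alpha(i)|\le J$, and any points $x(o,i,u)\in B(o,\zeta)$. There is an $L$-Lipschitz map of $\mathbb R^d$ that equals $f$ on $W$ and acts on codewords by*

$$[o,j,i,u]\mapsto[o,j-1,i,u+\alpha(i)]\quad(j\ge2),\qquad[o,1,i,u]\mapsto x(o,i,u).$$

### 3.3 TWO-STAGE EPOCHS

Fix a large constant integer $Q$, put $n_0=1$, and define

$$Q_k=Q+\lceil2^{2-k}N^{\nu_K}\rceil,\qquad n_k=(Q_kn_{k-1})^3,\qquad s_k=\sqrt{\frac{Q_k}{n_k}}=\frac{n_{k-1}^{-3/2}}{Q_k}.\tag{2}$$

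Phase $k$ has length $n_k$, and the run is cut off at time $N$. Cell $k$ uses the construction above with $\delta=Q_k^{-1/2}$, scaled by $s_k$. In the original units, case (b) of Lemma 3.1 thus reaches every point at least $n_k^{-1/2}$ from the walls.

The cells run minibatch gradient descent from $\hat\theta_0=0$. Choose $\omega>1$ with $(1-\lambda/H)\sqrt\omega<1$, and give epoch $l\ge0$ the batch size $m_l=\lceil\omega^l\rceil$. Let $l_k$ be the largest integer with $\sum_{l<l_k}m_l\le n_k/2$. Phase $k$ performs the epochs $l_{k-1}\le l<l_k$. A label encodes the epoch number $l$, its starting time, and the estimate $\hat\theta_l\in\Phi_0\cap n_k^{-1}\mathbb Z^d$.

**Stage 1: collect a gradient.** The epoch starts at a codeword $[o,m_l+1,i,0]$. On input $z$, the increment $\alpha(i)$ is $n_k\nabla\ell(\hat\theta_l,z)$, rounded to an integer vector. After $m_l$ steps the state is $[o,1,i,u]$. This determines

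$$\hat\theta_{l+1}=\operatorname{Proj}_{\Phi_0}\Big(\hat\theta_l-\frac{u}{Hm_ln_k}\Big),\quad\text{rounded toward zero to }n_k^{-1}\mathbb Z^d.$$

**Stage 2: move.** Use Lemma 3.1 to choose $x(o,i,u)$ so that its orbit ends at the first codeword of the next epoch, at a gate $o'$.

- If the phase continues, $o'$ is a gate nearest to $\hat\theta_{l+1}$. The orbit has length $\lceil C(|o-o'|/s_k+\log n_k)\rceil$.
- In the last epoch of the phase, $o'$ belongs to the tiling of cell $k+1$. We take it within $Cn_k^{-1/2}$ of $\hat\theta_{l+1}$, with its codewords at least $n_k^{-1/2}$ from the walls of tiling $k$. The length is chosen so that the orbit ends exactly when the phase does.

For triples that no run reaches, put $x(o,i,u)=o$. The cell $F_k(\cdot,z)$ is the map of Lemma 3.2, followed by projection onto $\Phi$. We translate the first tiling so that the first codeword is the origin.

**Proposition 3.3.** *This model is well defined, and its regret is at most $C(N^{\nu_K}+\log N)$ for every user.*

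## 4 RELATED WORK

**Step-size schedules.** Using logarithmically many constant step sizes is standard (Hazan & Kale, 2014; Ge et al., 2019; Wang et al., 2021), and our upper bounds for $L=1$ are routine instances of that analysis. The lower bounds of Nguyen et al. (2019) and Ding et al. (2019) concern gradient steps, whereas ours cover arbitrary cells. Growing minibatches appear in Friedlander & Schmidt (2012). Schedules with $\log\log N$ stages arise for a different reason in batched bandits (Perchet et al., 2016).

**Stable recurrent models.** Miller & Hardt (2019) showed that contractive RNNs have short memory, and Song (2026) derives forecasting error floors from the contraction margin. Our case $L<1$ is an easy instance of this phenomenon. Such arguments give no bound at $L=1$.

**Finite-memory inference.** Time-invariant tests, estimators and predictors have been studied under a bound on the number of states (Hellman & Cover, 1970; Leighton & Rivest, 1986; Dar & Feder, 2011). Our state space is a continuum. Instead, the update must be Lipschitz and the state must be the prediction.

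**Computation in dynamical systems.** Storing a computation in the digits of a real state goes back to Moore (1990) and Siegelmann & Sontag (1995). Steering an orbit by tiny perturbations is the targeting idea of Shinbrot et al. (1990). Section 3 uses both ideas, with a Lipschitz constant near one and a state that is charged for its position at every step. The lower bound for $L=1$ uses the fact that monotone maps have bounded variation (Alberti & Ambrosio, 1999), and averages along trajectories in the spirit of Crippa & De Lellis (2008).

## 5 CONCLUSION

We determined the value of $K$ time scales for every Lipschitz constant, and found a sharp change at $L=1$. The result for $L>1$ concerns what cells can express. The construction uses exact real arithmetic, is discontinuous in the input $z$, and has constants that deteriorate with $d$ and as $L\downarrow1$. We do not claim that training finds such cells. The rates under rounding noise, and in dimension one with $L$ slightly above one, remain open.

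## A PROOFS FOR SECTION 2

By Eq. 1, we may replace excess risk with squared distance. All lower bounds use one family of users.

**Setting (A).**

- Write $B_r$ for the closed ball of radius $r$ about the origin. For $\theta\in B_r$, user $\mu_\theta$ sees the item $B_x\mathbf e_i$, with $i$ uniform, and clicks with probability $(1+e^{-B_x\theta_i})^{-1}+d\lambda\theta_i/B_x$. Fix $r>0$ so that these probabilities lie in $[1/4,3/4]$. Differentiating the risk gives $\phi^*_{\mu_\theta}=\theta$.
- These users share a support $Z$ of $2d$ interactions. Each has probability at least $p=1/(4d)$, and this probability is Lipschitz in $\theta$.
- For a cell $F$, put
$$G_zx=x-F(x,z),\qquad g(x)=\max_{z\in Z}|G_zx|,\qquad\sigma(x)=\max_{z,z'\in Z}|G_zx-G_{z'}x|.$$
We write $g_k,\sigma_k$ for cell $k$.
- Put $e_t=\int_{B_r}\mathbb E_\theta|\phi^t-\theta|^2\,d\theta$.

We have $\mathrm{KL}(\mu_\theta,\mu_{\theta'})\le C|\theta-\theta'|^2$. By Pinsker's inequality,

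$$\mathrm{TV}(\mu_\theta^{\otimes t},\mu_{\theta'}^{\otimes t})\le C\sqrt t\,|\theta-\theta'|.\tag{3}$$

Apply Le Cam's two-point argument to $\theta$ and $\theta+c\,\mathbf e_1/\sqrt{t+1}$, and average over $\theta\in B_{r/2}$. It shows that every estimator based on $t$ samples has integrated squared error at least $c/(t+1)$. In particular, every model has regret at least $c\log N$.

Within phase $k$ we have $|G_{z_t}\theta|\le L|\phi^{t-1}-\theta|+|\phi^t-\theta|$. Hence

$$n_k\,g_k(\theta)^2\le C\sum_{t=t_{k-1}}^{t_k}\mathbb E_\theta|\phi^t-\theta|^2\qquad(\theta\in B_r).\tag{4}$$

### A.1 THE CASE $L<1$

For $t\ge m$, the state $\phi^t$ is within $2B_\phi L^m$ of a function of the last $m$ inputs. So $\sqrt{e_t}\ge c/\sqrt{m+1}-CL^m$, which is positive for a large constant $m$. For $t<m$ we have $e_t\ge c/m$. The regret is thus at least $cN$. The upper bound is trivial. □

### A.2 THE LOWER BOUND FOR $L>1$

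Let $R=\lceil\sup_{\theta\in B_r}\sum_t\mathbb E_\theta|\phi^t-\theta|^2\rceil$. For a large constant integer $A$, put $T_0=1$ and $T_k=(ART_{k-1})^3$. We show by induction that $t_k\le T_k$. This gives $N\le(AR)^{3+9+\dots+3^K}=(AR)^{1/\nu_K}$, as required.

Write $T=T_{k-1}$, and suppose that $t_{k-1}\le T$ but $t_k>T_k$. Then $n_k\ge T_k/2$, and Eq. 4 gives

$$g_k\le s:=CA^{-3/2}R^{-1}T^{-3/2}\quad\text{on }B_r.$$

By Eq. 3, choose $\epsilon=c/\sqrt T\le r/4$ so that $2T$ samples from the two users $\pm\epsilon\mathbf e_1$ have total variation distance at most $1/2$. We claim that for one of these users $\theta$, and some time $u\in[t_{k-1},2T]$,

$$\mathbb P_\theta\big(\epsilon\le|\phi^u-\theta|\le r/2\big)\ge1/8.$$

For $k=1$, take $u=0$. For $k\ge2$, choose $u\in[T,2T]$ at which the two mean squared errors sum to at most $2R/T\le2/A^3$. One user has error at least $\epsilon$ with probability at least $1/4$. By Markov's inequality, her error exceeds $r/2$ with probability at most $1/8$. This proves the claim.

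The next $m=ART$ steps lie in phase $k$, and $ms\le\epsilon/2$ for large $A$. On the event in the claim, the state therefore stays in $B_r$ and at least $\epsilon/2$ from $\theta$ throughout these steps. So $R\ge m\epsilon^2/32\ge cAR$, a contradiction for large $A$. □

### A.3 THE LOWER BOUND FOR $L=1$

Each $G_z$ is now 2-Lipschitz and monotone, that is, $\langle G_zx-G_zy,x-y\rangle\ge0$. Put

$$R_k=1+\Big\lceil\sum_{t=t_{k-1}}^{t_k}e_t\Big\rceil,\qquad S_k=\max_{B_{r/2}}g_k.$$

**Lemma A.1.** *For $1\le j\le n_k$, we have $e_{t_{k-1}+j}\le27R_k/j$.*

*Proof.* The case $j=1$ is trivial. Fix $\theta$. Let $\pi_j$ be the law of $\phi^{t_{k-1}+j}$, and let $w_j$ be its root mean squared distance from $\theta$. Coupling the inputs shows that a step of the cell does not increase the Wasserstein distance $W_2$. So for $1\le i\le j/2$,

$$w_j\le w_{j-i}+W_2(\pi_{j-i},\pi_j)\le w_{j-i}+W_2(\pi_i,\pi_{2i})\le w_{j-i}+w_i+w_{2i}.$$

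Squaring and summing over $i$ gives $\lfloor j/2\rfloor w_j^2\le9\sum_{i=0}^{n_k}w_i^2$. Integrate over $\theta$. □

The next lemma shows that a cell that moves must also respond to its input.

**Lemma A.2.** *There is a constant $A_0$ such that, if $n_k\ge A_0\max\{R_k,1/S_k\}$, then $\sigma_k\ge pS_k/8$ on some ball of radius $r/8$ contained in $B_{r/2}$.*

*Proof.* Drop the index $k$. For $x\in B_{r/2}$, put $b(x)=\sum_z\mu_x(z)G_zx$. Non-expansiveness gives

$$2\langle G_{z_t}x,\phi^t-x\rangle\le|x-\phi^{t-1}|^2-|x-\phi^t|^2.$$

Sum over the phase and take expectations under $\mu_\theta$. Replacing $\phi^t$ by $\theta$, and then $\mu_\theta$ by $\mu_x$, we obtain

$$\langle b(x),\theta-x\rangle\le\frac Cn+CS|\theta-x|^2+\frac Sn\sum_t\mathbb E_\theta|\phi^t-\theta|.$$

For $\epsilon\le r/2$, average over the half of $B(x,\epsilon)$ on which the left side is nonnegative. This yields

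$$c\epsilon|b(x)|\le C/n+CS\big(\epsilon^2+\sqrt{\epsilon^{-d}R/n}\big).$$

Taking $\epsilon$ small and then $A_0$ large, we get $|b|\le pS/16$ on $B_{r/2}$.

For $x,y\in B_{r/2}$, monotonicity gives $\langle G_zx,x-y\rangle\ge-rg(y)$ for all $z$. The $\mu_x$-average of these numbers is at most $r|b(x)|$. Therefore

$$|\langle G_zx,x-y\rangle|\le r\big(g(y)+|b(x)|\big)/p.$$

Choose $x,z$ with $|G_zx|=S$. Some ball of radius $r/8$ in $B_{r/2}$ lies at least $r/4$ from the hyperplane through $x$ normal to $G_zx$. For $y$ in this ball, $g(y)\ge pS/4-pS/16$. Hence $\sigma(y)\ge g(y)-|b(y)|\ge pS/8$. □

**Lemma A.3.** *Let $\Gamma$ be monotone and Lipschitz on $B(x,2\tau)$, and put $D(u,v)=\langle\Gamma u-\Gamma v,u-v\rangle$. If $|x-x'|\le\tau$, then*

$$D(x,x')\le C\tau^{2-d}\int_{B(x,2\tau)}\operatorname{div}\Gamma.$$

*Proof.* Let $U$ be uniform on the ball of radius $\tau/2$ about $\bar x=(x+x')/2$. Expanding gives

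$$\mathbb E[D(U,x)+D(U,x')]=2\mathbb ED(U,\bar x)+\tfrac12D(x,x')\ge\tfrac12D(x,x').$$

Monotonicity implies $\operatorname{div}\Gamma\ge0$ almost everywhere. For $v\in\{x,x'\}$ we have $U\in B(v,\tau)$, and the divergence theorem gives

$$\int_{B(v,\tau)}D(u,v)\,du=\int_0^\tau t\int_{B(v,t)}\operatorname{div}\Gamma\ dt\le\frac{\tau^2}2\int_{B(x,2\tau)}\operatorname{div}\Gamma.$$

Since $D\ge0$ and $U$ has density $C\tau^{-d}$, the lemma follows. □

The main step is that a cell with small steps cannot contract its own noise away for most users.

**Lemma A.4.** *There are constants $a,c>0$ with the following property. Put $r_0=r/32$, and let $B^*=B(y_0,4r_0)\subset B_{r/2}$. Let $\theta$ be uniform on $B(y_0,r_0)$, and let the random state $X_0$ satisfy $\mathbb P(|X_0-\theta|\le r_0)\ge1/2$.*

*For $j=1,\dots,m$, obtain $X_j$ from $X_{j-1}$ using a fresh sample of $\mu_\theta$ and a non-expansive cell, which may depend on $j$ and has $g\le s_j$ on $B^*$. Suppose that $\sum_js_j\le a$. Suppose also that the steps with $\sigma\ge ps_j/8$ on $B^*$ contribute at least half of $\tau^2:=\sum_js_j^2$. Then*

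$$\mathbb E|X_m-\theta|^2\ge c\tau^2.$$

*Proof.* The constants below do not depend on $a$, which is chosen last.

*Step 1: the inputs inject noise.* Run a second copy $X_j'$ from the same $\theta$ and $X_0$, with independent inputs. Condition on $\theta$ and on a value $X_0\in B(y_0,2r_0)$. Both copies stay in $B(y_0,2r_0+a)$. Put $\Delta_j=X_j-X_j'$ and $\xi_j=\Delta_{j-1}-\Delta_j$, and let $\bar\xi_j$ be the mean of $\xi_j$ given the past. By monotonicity, $D_j:=\langle\Delta_{j-1},\bar\xi_j\rangle\ge0$. The process

$$Y_j:=|\Delta_j|^2+2\sum_{i\le j}D_i=\sum_{i\le j}|\xi_i|^2-2\sum_{i\le j}\langle\Delta_{i-1},\xi_i-\bar\xi_i\rangle$$

is a nonnegative submartingale. We have $|\xi_j|\le2s_j$, and the conditional mean of $|\xi_j|^2$ is at least $p^2\sigma(X_{j-1})^2$. Hence $c\tau^2\le\mathbb EY_m\le4\tau^2$. Since $\mathbb E|\Delta_j|^2\le4\tau^2$, orthogonality of martingale increments gives $\mathbb EY_m^2\le C\tau^4$.

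Apply the Paley–Zygmund inequality and Doob's maximal inequality, and remove the conditioning. There are constants $c_1,M>0$ such that, with probability at least $c_1$,

$$X_0\in B(y_0,2r_0),\qquad Y_m\ge c_1\tau^2,\qquad\max_j|\Delta_j|\le M\tau.$$

Suppose that $\mathbb E|X_m-\theta|^2$ is below a sufficiently small constant times $\tau^2$. By Markov's inequality, on an event $\Omega$ of probability at least $c_1/2$ these three conditions hold together with $|X_m-\theta|\le\tau$ and $|\Delta_m|^2\le c_1\tau^2/2$. Thus

$$\sum_j\mathbb E[\mathbf 1_\Omega D_j]\ge c_1^2\tau^2/8.\tag{5}$$

*Step 2: the state is spread out.* We claim that for every $j$ and $x\in B(y_0,3r_0)$,

$$\mathbb P\big(\Omega,\ |X_{j-1}-x|\le2M\tau\big)\le C\tau^d.\tag{6}$$

Let $\Psi$ be the result of applying steps $j,\dots,m$ to $x$. By non-expansiveness, the event in Eq. 6 implies $|\Psi-\theta|\le(2M+1)\tau$.

All trajectories from $x$ stay in $B^*$, so changing the $i$-th input changes $\Psi$ by at most $2s_i$. It follows that $\psi(\theta)=\mathbb E_\theta\Psi$ is $Ca$-Lipschitz, and we take $Ca\le1/2$. The set $\{\theta:|\psi(\theta)-\theta|\le v\}$ then has diameter at most $4v$, and hence probability at most $Cv^d$. McDiarmid's inequality, applied to each coordinate, gives $\mathbb P_\theta(|\Psi-\psi(\theta)|\ge i\tau)\le Ce^{-ci^2}$. So the left side of Eq. 6 is at most

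$$\sum_{i\ge0}C\big((2M+2+i)\tau\big)^de^{-ci^2}\le C\tau^d.$$

*Step 3: there is too little contraction.* Let $\Gamma_j=\sum_{z\in Z}G_z$ for the $j$-th cell. Then $D_j\le\langle\Gamma_jX_{j-1}-\Gamma_jX'_{j-1},\Delta_{j-1}\rangle$. As $\tau\le a$, for small $a$ the ball $B(X_{j-1},2M\tau)$ lies in $B(y_0,3r_0)$ on $\Omega$. Lemma A.3 at radius $M\tau$, Fubini's theorem and Eq. 6 give

$$\mathbb E[\mathbf 1_\Omega D_j]\le C\tau^2\int_{B(y_0,3r_0)}\operatorname{div}\Gamma_j\le C\tau^2s_j,$$

where the last step is the divergence theorem. The sum over $j$ is at most $Ca\tau^2$. This contradicts Eq. 5 for small $a$. □

Fix a large constant integer $A$. Call phase $k$ *$T$-noisy* if

$$T\ge AR_k,\qquad n_k\ge T/2,\qquad S_k\ge\sqrt A/T.$$

**Lemma A.5.** *(i) If phase $k$ is $T$-noisy, then $n_k\le R_kT$.*

*(ii) Let $T,T'$ be positive integers with $T'\ge AR_kT$ and $n_k\ge T'/2$. Then phase $k$ is $T'$-noisy in each of these cases:*

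- *(a) phase $k-1$ is $T$-noisy;*
- *(b) $t_{k-1}\le T$ and $T\ge AR_k$;*
- *(c) $k=1$ and $T=1$.*

*Proof.* (i) Lemma A.2 supplies a ball $B^*$. Integrating Eq. 4, and using that $g_k$ is 2-Lipschitz, gives $S_k^{d+2}\le CR_k/n_k\le C/A$. So for large $A$, the integer $m'=\lfloor a/(2S_k)\rfloor$ satisfies $a/4\le m'S_k\le a/2$. It also satisfies $m'\le n_k/4$, because $n_kS_k\ge\sqrt A/2$.

By Lemma A.1, $e_t\le C/A$ in the last three quarters of the phase. Lemma A.4 therefore applies to the $m'$ steps preceding any time $t$ in the second half, and gives $e_t\ge cS_k$. Thus $R_k\ge cn_kS_k$, and $n_k\le CR_kT/\sqrt A\le R_kT$.

(ii) Suppose that $S_k<\sqrt A/T'$, and put $m=\lceil A^{-3/4}T'\rceil$. Then $mS_k\le2A^{-1/4}$ and $T+m\le n_k$. By Lemma A.1,

$$e_t\le27A^{-1/4}/T\qquad(t_{k-1}+m\le t\le t_k).\tag{7}$$

In case (a), take $B^*$ and $m'$ as in part (i) for phase $k-1$. Apply Lemma A.4 to the last $m'$ steps of that phase, followed by the first $m$ steps of phase $k$. The hypotheses hold because $mS_k\le a/4$ and $S_k\le S_{k-1}$. We get $e_{t_{k-1}+m}\ge cS_{k-1}\ge c/T$, contradicting Eq. 7.

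In case (b), put $u=t_{k-1}+T$, so that $e_u\le27/A$ by Lemma A.1. In case (c), put $u=0$. Draw $\theta$ uniformly from $B_{r/8}$, and put $\theta'=\theta+\epsilon\mathbf e_1$ with $\epsilon=c/\sqrt T$ small. By Eq. 3, we can couple the first $u\le2T$ inputs of these users to agree with probability at least $0.9$. So with probability at least $1/2$, the two states at time $u$ coincide and lie in $B_{r/4}$.

Couple each later pair of inputs, independently, to differ with probability at most $C\epsilon$. On the event just described, both states stay in $B_{r/2}$ for $m$ more steps. Their expected distance is then at most $C\epsilon mS_k\le\epsilon/2$, while their targets are $\epsilon$ apart. Hence $e_{u+m}\ge c\epsilon^2$, again contradicting Eq. 7. □

*Proof of the lower bound.* Put $R_0=R_{K+1}=R_{K+2}=1$, $T_0=1$, and

$$T_k=A(R_{k-1}+R_k+R_{k+1})\,T_{k-1}\qquad(1\le k\le K+1).$$

We show by induction that $t_k\le T_{k+1}/2$, and that either $t_k\le T_k$ or phase $k$ is $T_k$-noisy. Both claims are clear if $t_k\le T_k$, which covers $k=0$. Otherwise $n_k\ge T_k/2\ge t_{k-1}$. Lemma A.5(ii), with $T=T_{k-1}$, shows that phase $k$ is $T_k$-noisy. Part (i) then gives $t_k\le2n_k\le2R_kT_k\le T_{k+1}/2$.

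Thus $N\le T_{K+1}$. Write $q=N^{1/(K+1)}$. The inequality of arithmetic and geometric means gives

$$(K+1)q\le3A\sum_{k=0}^{K+2}R_k\le C\Big(K+\sum_te_t\Big).$$

If $q$ exceeds a large constant, the regret is therefore at least $cKq$. Otherwise $K(q-1)\le C\log N$, and the bound $c\log N$ suffices. □

### A.4 THE UPPER BOUND FOR $L=1$

For $\gamma_k\le1/(2H)$, the cell $F_k(\phi,z)=\operatorname{Proj}_\Phi(\phi-\gamma_k\nabla\ell(\phi,z))$ is non-expansive. In phase $k$, the error $w_t=\mathbb E|\phi^t-\phi_\mu^*|^2$ satisfies $w_t\le(1-2\lambda\gamma_k)w_{t-1}+C\gamma_k^2$. Hence

$$\sum_{t=t_{k-1}}^{t_k}w_t\le C\Big(\frac{w_{t_{k-1}}}{\gamma_k}+n_k\gamma_k\Big),\qquad w_{t_k}\le e^{-2\lambda\gamma_kn_k}w_{t_{k-1}}+C\gamma_k.\tag{8}$$

Suppose that $q=N^{1/(K+1)}$ is at least a large constant $q_0$. Take $\gamma_k=q^{-k}/(2H)$ and $t_k=\lceil q^{k+1}\rceil$. Then $w_{t_k}\le e^{-cq}w_{t_{k-1}}+Cq^{-k}$, so $w_{t_k}\le Cq^{-k}$ by induction. Each phase costs at most $Cq$.

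If $q<q_0$, use only the largest number $K'\ge1$ of cells with $N^{1/(K'+1)}\ge q_0$. If there is none, $N$ is bounded. In either case the regret is at most $C\log N\le CK(q-1)$. □

### A.5 PROOF OF THEOREM 2.2

With refits, discard the last step of each phase, so that all remaining steps are ordinary ones.

Section A.2 uses only that the state at the start of a phase is a function of the past inputs. Its lower bound is therefore unchanged. Proposition 3.3 gives the matching upper bound for $L>1$.

For $L=1$, only case (a) of Lemma A.5 crosses a threshold. Put $R=\max_kR_k$ and $T_k=(2AR^2)^k$. Suppose that $t_{k-1}\le T_{k-1}$ but $t_k>T_k$. Then phase $k$ has more than $T_k/2$ ordinary steps, and it is $ART_{k-1}$-noisy by case (b) or (c). Part (i) bounds its length by $AR^2T_{k-1}=T_k/2$, a contradiction. So $N\le(2AR^2)^K$.

For the upper bound, refit by projected SGD with step sizes $1/(\lambda t)$. This has mean squared error at most $C/t$ after $t$ samples (Nemirovski et al., 2009). Take $q=N^{1/(2K)}$, $t_k=\lceil q^{2k}\rceil$ and $\gamma_k=q^{1-2k}/(2H)$. By Eq. 8, each phase costs at most $Cq$. □

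## B PROOFS FOR SECTION 3

### B.1 PROOF OF LEMMA 3.1

*Paths of bricks.* Draw an arrow from each feeder to the brick whose gate it feeds. For every $v'\in v+\{\pm1\}^{d-1}$ there is an arrow out of $P(j,v)$. It leads to $P(j+1,v')$ if $v_1'\equiv0,1\pmod4$, and to $P(j-1,v')$ otherwise.

We can therefore reach any vector whose coordinates have equal parity. Stepping back and forth between $v_1\equiv0$ and $v_1\equiv1$ raises $j$ by two. Doing so between $v_1\equiv2$ and $v_1\equiv3$ lowers it by two. So the graph is strongly connected.

The graph is periodic under $4\mathbb Z^d$, so equal or touching bricks are joined by nonempty paths of bounded length. Concatenating these, any two bricks at distance $D$ are joined by a nonempty path of length at most $C(1+D)$ that stays within $C$ of the segment between their gates.

*Backward orbits in a brick.* Let $x$ lie in the interior of a brick $P$ with gate $o$. We first find $x'$ in the same open brick with $\widetilde\Pi(x')=x$.

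Suppose that $x$ is within $1/8$ of a gate $o'$ fed by $P$, with normal $\mathbf n'$. Let $x'$ solve $x'+\chi(x')\mathbf n'=x$. The map $\mathrm{id}+\chi\mathbf n'$ is a homeomorphism fixing the complement of $B(o',1/8)$. So $x'$ lies in that ball, directly behind $x$, and hence inside $P$. Since $\Pi(x')=x$ is not on a wall, $x'\notin U_{o'}$, and $\widetilde\Pi(x')=x$. If there is no such gate, take $x'=x$.

Put $f^-(x)=E^{-1}(x')$, so that $f(f^-(x))=x$. Consider

$$\beta(x)=\operatorname{dist}(x,\partial P)/\|x-o\|_\infty.$$

Passing from $x$ to $x'$ moves away from a face at distance at most $1/8$, so it does not decrease the numerator. It does not increase the denominator either. Indeed, near a corner the last $d-1$ coordinates of $x-o$ have size at least $7/8$ and are unchanged, while the first either shrinks or stays at most $1/8$ in size.

The map $E^{-1}$ moves toward $o$ along a ray. Since $\operatorname{dist}(\cdot,\partial P)$ is concave on $P$ and vanishes at $o$, this does not decrease $\beta$. It divides $\|x'-o\|_\infty$ by at least $1+\eta\beta(x')/\sqrt d$.

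Now $\|x-o\|_\infty\le1$ on $P$. Consequently, if $x$ is at least $\delta'\ge\delta$ from the walls, all its iterates under $f^-$ have $\beta\ge\delta'$, and the $j$-th is within $\sqrt d\,e^{-c\delta'j}$ of $o$. These iterates avoid the rooms, because a point of $P$ in a room has $\beta\le2\kappa<\delta$.

*The whole orbit.* We build it backward from $y$. In case (b), $O(1/\delta)$ applications of $f^-$ bring us within $\rho$ of a gate. In case (a) we are there already.

Consider a point $o'+w$ with $|w|\le\rho$, and any feeder $P'$ of $o'$. The point $E^{-1}(a_{o',P'}+w)$ is a preimage of it under $f$, and lies in $P'$ at least $\rho/2$ from the walls. A bounded number of applications of $f^-$ then bring us within $\rho$ of the gate of $P'$.

In this way, follow a path of bricks backward until it enters the brick with gate $o$. Spend all remaining steps applying $f^-$ there. At least $C(1+\log\frac1\zeta)$ steps remain, so we end within $\zeta$ of $o$. □

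### B.2 PROOF OF LEMMA 3.2

Kirszbraun's theorem states that a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. So it suffices to show that the prescribed map is $(1+O(\eta))$-Lipschitz, with an absolute implied constant.

*The map $f$.* The map $\Pi$ is continuous. Near each gate it selects among the identity, $\mathrm{id}+\chi\mathbf n$ and an orthogonal projection. So it is $(1+\eta)$-Lipschitz.

On a port, $|\widetilde\Pi-\Pi|\le\eta^2/256$, and the port is at least $\eta/128$ from the complement of $U_o$. Two ports of one gate are at least $2\rho$ apart, while their common image has diameter $2\rho$. Hence $\widetilde\Pi$ is $(1+2\eta)$-Lipschitz, and $f$ is $(1+2\eta)^2$-Lipschitz. Moreover, $f$ is defined on $B(o,\kappa)$ and fixes $o$.

*Pairs involving a codeword.* The codeword $[o,j,i,u]$ is within $2\eta\kappa h$ of $o-\kappa hj\mathbf n$. Its image is within $3\eta\kappa h$ of $o-\kappa h(j-1)\mathbf n$, also when $j=1$. There are five cases for the other point.

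1. *A codeword in the same room with a different counter.* The distance grows by a factor of at most $(1+6\eta)/(1-4\eta)$.
2. *A codeword in the same room with the same counter $j\ge2$.* For equal labels the distance is unchanged. For different labels it grows by a factor of at most $(1+4\eta)/(1-2\eta)$.
3. *Another codeword in the same room, both with $j=1$.* The points are at least $\kappa h^3=2\zeta$ apart, and their images are at most $2\zeta$ apart.
4. *A point $o+w\in W$ with $|w|<\kappa$.* Then $\langle w,\mathbf n\rangle\ge0$, and $f(o+w)=o+\vartheta w$ for some $\vartheta\in[1,1+\eta]$. Therefore
$$|\vartheta w+\kappa h(j-1)\mathbf n|\le(1+\eta)|w+\kappa hj\mathbf n|.$$
The last norm is at least $\kappa h$, so it absorbs the errors of size $O(\eta\kappa h)$.
5. *Any other point.* The pair is at least $\kappa/2$ apart. At each of the two points, the prescribed map differs from $f$ by $O(\eta\kappa)$. □

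### B.3 PROOF OF PROPOSITION 3.3

*The model is well defined.* We have $\sum_{k\le K}3^{K+1-k}=1/\nu_K$ and $\sum_{k\le K}3^{-k}(2-k)>0$. So

$$\log n_K=\sum_{k=1}^K3^{K+1-k}\log Q_k\ge\log N,$$

and the phases cover the horizon. Also $\omega^{l_k}\asymp n_k$. For large $Q$, each phase thus has at least one and at most $C\log n_k$ epochs.

Since $n_{k-1}$ divides $n_k$, the estimate inherited by phase $k$ lies on its grid. There are at most $n_k^C$ labels, and counters, increments and registers have size at most $Cn_k^2$. So we may take $J\le n_k^C$, which gives $\log(1/\zeta)\le C\log n_k$. The increments take finitely many values as $z$ varies, so only finitely many extensions are needed and the cells are measurable.

The gate required in the last epoch exists. The walls of tiling $k$ lie in coordinate hyperplanes with spacing $s_k\ge\sqrt Q\,n_k^{-1/2}$. So some point within $Cn_k^{-1/2}$ of $\hat\theta_{l+1}$ is at least $2n_k^{-1/2}$ from them. That point is within $Cs_{k+1}\le n_k^{-1/2}$ of a whole room of tiling $k+1$.

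There is also enough time. Collecting gradients takes at most $n_k/2$ steps. As $1/s_k\le\sqrt{n_k}$, all moves before the last take at most $C\sqrt{n_k}\log n_k\le n_k/4$ steps. The last move needs only $C(\sqrt{Q_k}+1/s_k+\log n_k)\le C\sqrt{n_k}$ steps, and Lemma 3.1 allows any greater length.

Finally, every state is within $Cs_1\le C/Q$ of the convex set $\Phi_0$. For large $Q$, the projection onto $\Phi$ therefore never acts on a run.

*Accuracy of the estimates.* The starting time of each batch is determined by earlier batches, so its samples are independent draws from $\mu$. The map $\theta\mapsto\theta-\nabla\mathcal R_\mu(\theta)/H$ is a $(1-\lambda/H)$-contraction fixing $\phi_\mu^*\in\Phi_0$. Gradients are bounded, and rounding errors are $O(1/n_k)$. Writing $\|X\|_4=(\mathbb E|X|^4)^{1/4}$, we get

$$\|\hat\theta_{l+1}-\phi_\mu^*\|_4\le(1-\lambda/H)\|\hat\theta_l-\phi_\mu^*\|_4+Cm_l^{-1/2}.$$

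By the choice of $\omega$, the quantity

$$D_l=|\hat\theta_l-\phi_\mu^*|+|\hat\theta_{l+1}-\phi_\mu^*|+\omega^{-l/2}$$

satisfies $\|D_l\|_4\le C\omega^{-l/2}$.

*Regret.* Throughout epoch $l$ of phase $k$, the state is within $C(D_l+s_k)$ of $\phi_\mu^*$. This includes the first epoch of the phase, because $\omega^{-l_{k-1}/2}\asymp n_{k-1}^{-1/2}$. The epoch lasts at most $C(m_l+D_l/s_k+\log n_k)$ steps. This includes the last epoch, for which $m_l\asymp n_k$. So the expected cost of phase $k$ is at most

$$Cn_ks_k^2+C\sum_{l=l_{k-1}}^{l_k-1}\mathbb E\Big[D_l^2\Big(m_l+\frac{D_l}{s_k}+\log n_k\Big)\Big]\le C\Big(n_ks_k^2+\frac{n_{k-1}^{-3/2}}{s_k}+\log n_k\Big).$$

By Eq. 2, this is at most $C(Q_k+\log n_k)$.

Let $K'\le K$ be the first index with $n_{K'}\ge N$. Later phases are never used. The numbers $\log n_k$ at least triple at each step, and $\log n_{K'}\le3\log Q_{K'}+3\log N\le C\log N$. Hence both $K'$ and $\sum_{k\le K'}\log n_k$ are $O(\log N)$. Finally,

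$$\sum_{k\le K'}Q_k\le4N^{\nu_K}+(Q+1)K'.$$

The regret is therefore at most $C(N^{\nu_K}+\log N)$. This proves the proposition and completes the proofs of Theorems 2.1 and 2.2. □
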